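# A short proof of the prediction rate in the functional linear model with partially observed covariate and missing responses

Claude

*Autonomous unpublished manuscript*

**Abstract:** Crambes, Daayeb, Gannoun and Henchiri state a prediction rate for functional principal component regression when the curves are reconstructed and the missing responses are imputed. We derive this rate from one lemma, whose proof uses a variance computation, the min–max principle and Bessel's inequality. No spectral gap or eigenfunction perturbation is needed. The original statement fails when missingness depends on the curve, and also when responses are very scarce. We give counterexamples and prove a corrected statement, under explicit conditions on the reconstruction.

**Key words:** Functional linear model; Functional principal components; Partially observed curves; Missing At Random; Regression imputation.

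## 1 Introduction

The functional linear model relates a real response $Y$ to a centered random element $X$ of $H=L^2([a,b])$ through
$$Y=f(X)+\varepsilon,\qquad f(x)=\theta_0+\langle\theta,x\rangle, \tag{1.1}$$
where $\theta_0\in\mathbb R$, $\theta\in H$, and $\varepsilon$ is centered, independent of $X$, with variance $\sigma^2<\infty$. Its estimation by principal components is studied in Cardot et al. (1999) and Hall and Horowitz (2007).

Crambes and Henchiri (2019) and Febrero-Bande et al. (2019) impute missing responses in this model. Kraus (2015) and Kneip and Liebl (2020) reconstruct curves observed on part of their domain. Crambes, Daayeb, Gannoun and Henchiri, cited below as CDGH, combine the two operations. They consider $n$ curves measured at $p\asymp n^{\eta_1}$ points, with $0<\eta_1\le1/2$. The eigenvalues have order $j^{-\alpha}$, with $\alpha>1$ (their $a_O$), and $k\asymp p^{1/(\alpha+2)}$ components are retained. With $N$ observed responses, their Theorem 3.3 bounds the mean square prediction error by
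$$\mathcal O_p\Big(r_n+\frac kN\Big),\qquad r_n=n^{-\eta_1(\alpha-1)/(2(\alpha+2))}. \tag{1.2}$$
Their Theorem 2.2 is the case $N=n$. Their proof takes the accuracy of the reconstruction as known and splits the error into six terms. It bounds them with perturbation results and three lemmas of Crambes and Henchiri (2019).

Our aim is a proof without these tools. Bessel's inequality bounds the error on the sample used for the fit, and a comparison of norms transfers the bound to other curves. Both ideas have precedents. Agarwal et al. (2019) bound the training error of principal component regression with corrupted covariates. The closest work is Hucker and Wahl (2022, Sections 3.2 and 4.3), who use a regularized change of norm, standard in learning theory, for fully observed sub-Gaussian covariates. Reconstructed curves are dependent, and their squared error can exceed the $k$th eigenvalue. Our observation is that a one-sided comparison suffices, and that the completely observed curves supply it.

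The literal statement (1.2) is false, so our result has to differ from it. The differences are as follows.

- When missingness depends on the curve, we center the curves at their sample mean. The uncentered estimator of CDGH can then be inconsistent (Example 1).
- We require comparable response probabilities and $N\gg k^{2\alpha}$. Neither requirement can simply be deleted (Examples 2 and 3), but we do not claim that they are optimal.
- Like CDGH, we take the accuracy of the reconstruction as an input. Accuracy alone is insufficient (Example 4). Section 2.3 lists the further properties we use, which we do not derive from the assumptions of CDGH.

Section 2 treats partially observed curves and Section 3 adds missing responses. Section 4 contains the counterexamples. The proofs are in the supplementary material at the end.

## 2 Partially observed covariate

### 2.1 Curve reconstruction

Let $(X_i,Y_i)$, $i\in\mathcal A=\{1,\dots,n\}$, be independent copies of $(X,Y)$, with $X_i$ observed on an interval $O_i$. Let $\mathcal X$ be the $\sigma$-field generated by the curves, intervals and measurement points. The errors $\varepsilon_i$ are independent of $\mathcal X$.

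The covariance operator $\Gamma$ of $X$ has eigenpairs $(\lambda_j,\phi_j)$. It is estimated by a self-adjoint integral operator $G$, whose kernel is obtained by smoothing the observed products $X_i(s)X_i(t)$. For an interval $O$, let $(\lambda_j^O,\phi_j^O)$ and $(\widehat\lambda_j^O,\widehat\phi_j^O)$ be the eigenpairs of the compressions of $\Gamma$ and $G$ to $L^2(O)\subset H$, in decreasing order. A curve observed on $O$ is completed as
$$X^\circ=\mathbb 1_OX+(1-\mathbb 1_O)\sum_{j\le k}\langle X,\widehat\phi_j^O\rangle\,\frac{G\widehat\phi_j^O}{\widehat\lambda_j^O}. \tag{2.1}$$
The reconstruction $X^\star$ of CDGH is (2.1) with the scores $\langle X,\widehat\phi_j^O\rangle$ evaluated by Riemann sums. In particular, $X_i^\star=X_i$ when $O_i=[a,b]$.

A new curve $X_{new}$, independent of the sample, is observed on a given interval $O$ and reconstructed with the same $G$. We write $\mathbb E_{new}$ for the expectation over the new individual, the sample being fixed.

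### 2.2 Estimation of $\theta$ and prediction

Write $\operatorname{av}_I$ for the average over $i\in I\subset\mathcal A$. Choose $c=0$ (the *uncentered fit*) or $c=\operatorname{av}_IX_i^\star$ (the *centered fit*). Let $(s_j,\psi_j)$ be the eigenpairs, in decreasing order, of
$$S=\operatorname{av}_I\,(X_i^\star-c)\otimes(X_i^\star-c).$$
The fit of responses $(y_i)$ on $I$ is
$$\widehat f(x)=\operatorname{av}_Iy_i+\langle\widehat\theta,x-c\rangle,\qquad \widehat\theta=\sum_{j\le k}\frac{\operatorname{av}_I\big(y_i\langle X_i^\star-c,\psi_j\rangle\big)}{s_j}\,\psi_j. \tag{2.2}$$
All the estimators of CDGH are uncentered fits.

### 2.3 Assumptions

We keep the choices of $p$ and $k$ from the introduction and set $\mu=k^{-\alpha}$. Then
$$r_n^2\asymp k\mu,\qquad k^2/p\asymp\mu,\qquad n\mu^2\to\infty. \tag{2.3}$$
The following four assumptions are in force in Sections 2 and 3.

**(A.1)** $\mathbb E\|X\|^4<\infty$.

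**(A.5′)** $\lambda_j\asymp j^{-\alpha}$, and $\lambda_j^O\asymp j^{-\alpha}$ for the interval $O$ of the new curve.

**(R.1)** The intervals and measurement points are independent of the curves. The $O_i$ are i.i.d., with $\kappa=\mathbb P(O_i=[a,b])>0$.

**(R.2)** $\operatorname{av}_{\mathcal A}\|X_i^\star-X_i\|^2+\mathbb E_{new}\|X^\star_{new}-X_{new}\|^2=\mathcal O_p(r_n^2)$.

The first two come from (A.1) and (A.5) of CDGH, read with the single exponent that appears in their rate. We make no direct use of their conditions on bandwidths and kernels, of the gap condition $\lambda_j^O-\lambda_{j+1}^O\gtrsim j^{-\alpha-1}$, or of the uniform boundedness of the functions $\Gamma\phi_j^O/\lambda_j^O$.

The presence of complete curves in (R.1) belongs to the setting of Kneip and Liebl (2020, Section 1), on which CDGH rely. Assumption (R.2) is the bound (2.15) of CDGH, in the mean square form that their proof uses. We list it as an assumption because it presupposes that the missing part of a curve is linearly predictable from the observed part.

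Two more conditions are used only where stated.

**(R.3)** $\|G-\Gamma\|_\infty=o_p(\mu)$ in operator norm, and $\mathbb E_{new}\|X^\star_{new}-X^\circ_{new}\|^2=\mathcal O_p(k^2/p)$.

**(R.4)** $|\theta_0|\,\|\operatorname{av}_{\mathcal A}X_i^\star\|=\mathcal O_p(\mu)$.

For the rate (1.2), we need (R.3) only when $\alpha<3$. Its first part holds if $G$ converges at rate $1/p$, and in particular at rate $n^{-1/2}$. Its second part corresponds to a quadrature error of order $p^{-1/2}$ in each of the $k$ terms of (2.1). It is void if the scores are computed exactly.

Condition (R.4) concerns only the uncentered fit. It holds if $\theta_0=0$. It also holds if $X$ and $-X$ have the same law, as for Gaussian curves and the simulations of CDGH. Indeed, changing the sign of one $X_i$ leaves $G$ unchanged and changes the sign of $X_i^\star$. The mean of the $X_i^\star$ therefore has the same law as their mean with independent random signs, which is $\mathcal O_p(n^{-1/2})$.

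These two conditions deal with the terms $\langle\theta,X_i-X_i^\star\rangle$ and $\theta_0$ of $Y_i$. The decomposition of the slope error in CDGH omits both terms.

### 2.4 Asymptotic results

For an affine function $g(x)=g_0+\langle v,x\rangle$, define
$$|g|_I^2=\operatorname{av}_I g(X_i^\star)^2,\qquad \|g\|_\mu^2=\mathbb E_{new}\,g(X_{new})^2+\mu\|v\|^2=g_0^2+\langle\Gamma v,v\rangle+\mu\|v\|^2 .$$
Inequalities involving a generic constant $C$ hold with probability tending to one. The constant and the $o_p$ and $\mathcal O_p$ factors never depend on $g$, so $g$ may depend on the sample.

**Proposition 2.1** *For all affine $g$,*

*(i) $\mathbb E_{new}\,g(X_{new})^2\le C|g|_{\mathcal A}^2+o_p(1)\|g\|_\mu^2$;*

*(ii) $\mathbb E_{new}\,g(X^\star_{new})^2\le\mathcal O_p(k)\|g\|_\mu^2$, and under (R.3) the factor $\mathcal O_p(k)$ can be replaced by $\mathcal O_p(1)$.*

**Theorem 2.2** *Let $\widehat f$ be the fit of $(Y_i)$ on $\mathcal A$. If it is uncentered, assume (R.4). Then $\|\widehat f-f\|_\mu^2=\mathcal O_p(r_n^2)$. If moreover $\alpha\ge3$ or (R.3) holds, then*
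$$\mathbb E_{new}\big(\widehat f(X^\star_{new})-\theta_0-\langle\theta,X^\star_{new}\rangle\big)^2=\mathcal O_p(r_n).$$
*Under (R.3), this improves to $\mathcal O_p(r_n^2)$.*

**Remark 1** The first assertion bounds the prediction error at a completely observed new curve by $\mathcal O_p(r_n^2)$. This is the square of the rate of CDGH, and it holds for every $\alpha>1$ without (R.3).

## 3 Partially observed covariate and missing responses

### 3.1 Regression imputation and prediction

Let $\delta_i=1$ if $Y_i$ is observed and $\delta_i=0$ otherwise. The respondents form the set $\mathcal R=\{i:\delta_i=1\}$, of size $N$. Let $\widetilde f$ be the fit of $(Y_i)$ on $\mathcal R$. The final predictor $\widehat f^\star$ is the fit on $\mathcal A$ of
$$Y_i^\star=\delta_iY_i+(1-\delta_i)\widetilde f(X_i^\star).$$

**(M)** Given $\mathcal X$ and the errors, the $\delta_i$ are independent Bernoulli variables with $\mathcal X$-measurable parameters $\rho_i$. There are deterministic $c_0>0$ and $q_n$ such that $c_0q_n\le\rho_i\le q_n$ and $nq_n\mu^2\to\infty$. Moreover, $\operatorname{av}_{\mathcal A}\|X_i^\star\|^4=\mathcal O_p(1)$.

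The last condition is the analogue of (A.1) for the reconstructed curves. By (2.3), the conditions on $\rho_i$ hold whenever the response probabilities are bounded away from zero. They also allow $N\asymp n^\gamma$ with $\gamma>2\alpha\eta_1/(\alpha+2)$.

### 3.2 Asymptotic results

**Proposition 3.1** *Under (M), for all affine $g$,*
$$|g|_{\mathcal A}^2\le C|g|_{\mathcal R}^2+o_p(1)\|g\|_\mu^2 .$$
*Moreover, $\operatorname{av}_{\mathcal R}U_i\le\mathcal O_p(1)\operatorname{av}_{\mathcal A}U_i$ for any given nonnegative $\mathcal X$-measurable variables $U_i$.*

**Theorem 3.2** *Assume (M). Suppose that both fits are centered, or that both are uncentered, (R.4) holds and the $\rho_i$ are all equal. Then*
$$|\widetilde f-f|_{\mathcal A}^2+\|\widehat f^\star-f\|_\mu^2=\mathcal O_p\Big(r_n^2+\frac kN\Big).$$
*If moreover $\alpha\ge3$ or (R.3) holds, then*
$$\mathbb E_{new}\big(\widehat f^\star(X^\star_{new})-\theta_0-\langle\theta,X^\star_{new}\rangle\big)^2=\mathcal O_p\Big(n^{-\eta_1(\alpha-1)/(2(\alpha+2))}+\frac{n^{\eta_1/(\alpha+2)}}{N}\Big).$$
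*Under (R.3), the first term can be replaced by its square.*

**Remark 2** Under (M), $k/N=o_p(r_n^2)$. The theorem therefore does not reach the range where $k/N$ dominates (1.2). Example 3 shows that (1.2) is false in that range under the assumptions of CDGH.

## 4 Counterexamples

In this section $[a,b]=[0,1]$ and $X$ has covariance $\min(s,t)$. On $O=[t_0,t_1]$, of length $\ell$, the eigenfunctions are proportional to $\cos(\omega_j(t_1-t))$. Here $\lambda_j^O=\omega_j^{-2}$, $\cot(\omega_j\ell)=t_0\omega_j$, and $\omega_j\ell\in((j-1)\pi,(j-\frac12)\pi]$. The function $\Gamma\phi_j^O/\lambda_j^O$ equals $t\phi_j^O(t_0)/t_0$ to the left of $O$ and $\phi_j^O(t_1)$ to its right, so it is bounded by $\sqrt{2/\ell}$. All the spectral assumptions of CDGH thus hold with $\alpha=2$.

In Examples 1–3 every curve is completely observed, so $X^\star=X$. The $\xi_j$ are independent standard normal variables, $\widetilde\theta$ is the slope of $\widetilde f$, and $c$ is its centering point. We use the identity
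$$\overline Y^\star:=\operatorname{av}_{\mathcal A}Y_i^\star=\operatorname{av}_{\mathcal R}Y_i+\langle\widetilde\theta,z\rangle,\qquad z=\frac1n\sum_{i\notin\mathcal R}(X_i-c). \tag{4.1}$$
For uncentered fits with $\theta_0=0$, the prediction error is at least $(\overline Y^\star)^2$, since $X_{new}$ is centered.

**Example 1 (the uncentered estimator is inconsistent).** Take $X=\sum_j\sqrt{\lambda_j}\xi_j\phi_j$ and $Y=\xi_1+\varepsilon$. Let the response probability be $3/4$ if $\xi_1>0$ and $1/4$ otherwise. Then $\operatorname{av}_{\mathcal R}Y_i\to(2\pi)^{-1/2}$.

The slope bound (P.5) below remains valid, because $f(c)=\theta_0=0$. With (P.3), it gives $|\langle\widetilde\theta-\theta,\cdot\rangle|_{\mathcal A}\to0$. Hence
$$\langle\widetilde\theta,z\rangle\to\mathbb E\big((1-\delta)\xi_1\big)=-\tfrac12(2\pi)^{-1/2}$$
in probability. By (4.1), the prediction error is at least $1/(8\pi)+o_p(1)$, whereas the rate in (1.2) tends to zero.

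**Example 2 (vanishing response probabilities).** In the same process, replace $\xi_1$ by $\sqrt2B\xi_1$, where $B$ is an independent Bernoulli$(1/2)$ variable. Observe $Y$ exactly when $\langle X,\phi_1\rangle=0$. The data have the same law for $\theta=0$ and $\theta=\phi_1$, so no predictor is consistent for both.

**Example 3 (scarce responses).** Fix $1<\tau<\beta<2$ and $\tau/\beta<\nu<1$. Let $T$ be independent of the $\xi_j$, with $\mathbb P(T>t)=t^{-\beta}$ for $t\ge1$. Set
$$X=\sum_j\sqrt{\lambda_jb_j}\,e^{-j/(2T)}\xi_j\phi_j,\qquad b_j=1/\mathbb Ee^{-j/T}\le e\,j^\beta .$$
Given $T$, this curve is Gaussian with $\mathbb E(\|X\|^2\mid T)\le CT^{\beta-1}$. Since $2\beta-2<\beta$, (A.1) holds. Take $f=0$, standard normal errors and $\rho_i=k^\tau/n$. Then $N/k^\tau\to1$, and the rate in (1.2) tends to zero.

With probability tending to one, all respondents have $T_i\le k^\nu$ and some nonrespondent has $T_i\ge k$. For the fit on $\mathcal R$, choose a unit vector $u\in\operatorname{Span}(\psi_1,\dots,\psi_k)$ orthogonal to $\phi_1,\dots,\phi_{k-1}$. Put $V=\sum_{j\ge k}\lambda_jb_je^{-j/k}\langle u,\phi_j\rangle^2>0$. By the Cauchy–Schwarz inequality,
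$$\langle Su,u\rangle\le V\operatorname{av}_{\mathcal R}\sum_{j\ge k}\xi_{ij}^2e^{-j(k^{-\nu}-k^{-1})}=V\,o_p(n^{-3}).$$
Given $\mathcal R$, the $T_i$ and the respondents' curves, $\langle u,z\rangle$ is Gaussian with variance at least $V/n^2$. Given $\mathcal R$ and all the curves, $\langle\widetilde\theta,z\rangle$ is Gaussian with variance
$$\frac1N\sum_{j\le k}\frac{\langle z,\psi_j\rangle^2}{s_j}\ge\frac{\langle u,z\rangle^2}{N\langle Su,u\rangle},$$
which therefore tends to infinity in probability. By (4.1), $|\overline Y^\star|\to\infty$, and the error of the uncentered predictor diverges.

Centering does not help. The covariance operator of the whole sample is within $o_p(\mu)$ of $\Gamma$, so the final slope $\widehat\theta$ satisfies $\mu\|\widehat\theta\|^2\le C\langle\Gamma\widehat\theta,\widehat\theta\rangle$. Since $\|\operatorname{av}_{\mathcal A}X_i\|^2=o_p(\mu)$, the quantity $(\overline Y^\star)^2=\widehat f^\star(\operatorname{av}_{\mathcal A}X_i)^2$ is at most $C$ times the prediction error.

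**Example 4 (accuracy alone is insufficient).** This example uses an artificial reconstruction. Let $X$ be Brownian motion and $Y=\theta_0=1$. Let each curve, including the new one, miss $(1/2,1]$ with probability $1/2$, and let $B_i$ indicate this event. Set $X_i^\star=X_i+B_ir_nh$, where $h=h_n$ is a unit vector supported in $(1/2,1]$ with $\langle\Gamma h,h\rangle=o(r_n^2)$. Then (R.1) and (R.2) hold.

For the uncentered fit, restricting $S$ to the orthogonal complement of $h,\phi_1,\dots,\phi_{k-1}$ gives $s_{k+1}=\mathcal O_p(\mu)$. The vector $(\langle h,X_i^\star\rangle/r_n)_i$ equals $(B_i)_i+o_p(1)$ in mean square. Its mean square distance to the span of the first $k$ score vectors is at most $s_{k+1}/r_n^2=o_p(1)$. As $(\langle\widehat\theta,X_i^\star\rangle)_i$ is the projection of $(1,\dots,1)$ on this span, $\langle S\widehat\theta,\widehat\theta\rangle\ge\frac12-o_p(1)$.

Finally, the $X_i^\star$ are i.i.d., and $\|\widehat\theta\|^2\le1/s_k\le C/\mu$ by (P.4). The prediction error therefore equals $\langle S\widehat\theta,\widehat\theta\rangle+o_p(1)$ and does not tend to zero.

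## References

Agarwal, A., Shah, D., Shen, D., and Song, D. (2019). On robustness of principal component regression. arXiv:1902.10920.

Cardot, H., Ferraty, F., and Sarda, P. (1999). Functional linear model. *Statistics and Probability Letters*, **45**, 11–22.

Crambes, C., Daayeb, C., Gannoun, A., and Henchiri, Y. Functional linear model with partially observed covariate and missing values in the response. Preprint, hal-03083293. (CDGH; our comments concern the preprint.)

Crambes, C. and Henchiri, Y. (2019). Regression imputation in the functional linear model with missing values in the response. *Journal of Statistical Planning and Inference*, **201**, 103–119.

Febrero-Bande, M., Galeano, P., and González-Manteiga, W. (2019). Estimation, imputation and prediction for the functional linear model with scalar response with responses missing at random. *Computational Statistics and Data Analysis*, **131**, 91–103.

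Hall, P. and Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. *The Annals of Statistics*, **35**, 70–91.

Hucker, L. and Wahl, M. (2022). A note on the prediction error of principal component regression in high dimensions. arXiv:2212.04959.

Kneip, A. and Liebl, D. (2020). On the optimal reconstruction of partially observed functional data. *The Annals of Statistics*, **48**, 1692–1717.

Kraus, D. (2015). Components and completion of partially observed functional data. *Journal of the Royal Statistical Society: Series B*, **77**, 777–801.

## Supplementary material: Proofs

Let $K(x)=(1,x)\otimes(1,x)$, acting on $\mathbb R\times H$. Its Hilbert–Schmidt norm is $1+\|x\|^2$, and its quadratic form at $(g_0,v)$ is $g(x)^2$. Since $g_0^2+\|v\|^2\le\|g\|_\mu^2/\mu$, an operator of norm $o_p(\mu)$ has quadratic form $o_p(1)\|g\|_\mu^2$.

### Proof of Proposition 2.1

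(i) Let $\chi_i=\mathbb 1\{O_i=[a,b]\}$. By independence and (A.1),
$$\mathbb E\big\|\operatorname{av}_{\mathcal A}\chi_iK(X_i)-\kappa\,\mathbb EK(X)\big\|_{HS}^2\le\frac{\mathbb E(1+\|X\|^2)^2}{n}=o(\mu^2).$$
Hence $\kappa\,\mathbb E_{new}\,g(X_{new})^2\le\operatorname{av}_{\mathcal A}\chi_ig(X_i)^2+o_p(1)\|g\|_\mu^2$. The average is at most $|g|_{\mathcal A}^2$, because $X_i^\star=X_i$ when $\chi_i=1$.

(ii) By (R.2), $\mathbb E_{new}\langle v,X^\star_{new}-X_{new}\rangle^2\le\mathcal O_p(k)\,\mu\|v\|^2$, which gives the first claim.

Under (R.3), $\mathbb E_{new}\langle v,X^\star_{new}-X^\circ_{new}\rangle^2\le\mathcal O_p(1)\,\mu\|v\|^2$, so it suffices to treat $X^\circ_{new}$. Since $G\widehat\phi_j^O=\widehat\lambda_j^O\widehat\phi_j^O$ on $O$, formula (2.1) gives $\langle v,X^\circ_{new}\rangle=\langle u+h,X_{new}\rangle$, where
$$u=\sum_{j\le k}\frac{\langle Gv,\widehat\phi_j^O\rangle}{\widehat\lambda_j^O}\widehat\phi_j^O,\qquad h=\mathbb 1_Ov-\sum_{j\le k}\langle v,\widehat\phi_j^O\rangle\widehat\phi_j^O .$$
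With probability tending to one, $\|G-\Gamma\|_\infty\le\mu$. By (R.3), (A.5′) and the min–max principle, $\widehat\lambda_k^O$ and $\widehat\lambda_{k+1}^O$ lie in $[\mu/C,C\mu]$. Writing $\|u\|_\mu$ for $\|\langle u,\cdot\rangle\|_\mu$, we obtain
$$\|u\|_\mu^2\le C\langle Gu,u\rangle=C\langle Gu,v\rangle\le C\|u\|_\mu\|v\|_\mu,\qquad \langle\Gamma h,h\rangle\le(\widehat\lambda_{k+1}^O+\mu)\|v\|^2\le C\|v\|_\mu^2 .$$
Thus $\mathbb E_{new}\,g(X^\circ_{new})^2=g_0^2+\langle\Gamma(u+h),u+h\rangle\le C\|g\|_\mu^2$. ∎

### Proof of Proposition 3.1

Chebyshev's inequality gives $c_0nq_n/2\le N\le2nq_n$ with probability tending to one. By conditional independence,
$$\mathbb E\Big(\Big\|\frac1{nq_n}\sum_i(\delta_i-\rho_i)K(X_i^\star)\Big\|_{HS}^2\;\Big|\;\mathcal X\Big)\le\frac{\operatorname{av}_{\mathcal A}(1+\|X_i^\star\|^2)^2}{nq_n}=o_p(\mu^2).$$
Therefore
$$c_0|g|_{\mathcal A}^2\le\frac1{nq_n}\sum_i\rho_i\,g(X_i^\star)^2\le2|g|_{\mathcal R}^2+o_p(1)\|g\|_\mu^2 .$$
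The second claim follows from Markov's inequality, since $\mathbb E(\sum_i\delta_iU_i\mid\mathcal X)\le q_n\sum_iU_i$. ∎

### A bound for one fit

**Lemma** *Under the hypotheses of Theorem 3.2, let $I$ be $\mathcal A$ or $\mathcal R$. Let $\widehat f$ be the fit on $I$ of $y_i=f(X_i^\star)+\delta_i\varepsilon_i+e_i$, where the $e_i$ are arbitrary random variables. Then*
$$\|\widehat f-f\|_\mu^2+|\widehat f-f|_{\mathcal A}^2=\mathcal O_p(D),\qquad D=r_n^2+\frac k{|I|}+\operatorname{av}_Ie_i^2 .$$

*Proof.* Put $m=\operatorname{av}_IX_i^\star-c$. Then
$$\|m\|=\mathcal O_p(r_n),\qquad |f(c)|\,\|m\|=\mathcal O_p(\mu). \tag{P.1}$$
Indeed, $m=0$ for a centered fit. For the uncentered fit on $\mathcal A$, (P.1) follows from $\mathbb EX=0$, (R.2) and (R.4). With equal $\rho_i$, the set $\mathcal R$ is a simple random sample given $\mathcal X$ and $N$. Its mean curve thus differs from that of $\mathcal A$ by $\mathcal O_p(N^{-1/2})=o_p(\mu)$, which settles the remaining case.

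*Norms.* Propositions 2.1(i) and 3.1 give, for all affine $g$,
$$\mathbb E_{new}\,g(X_{new})^2+|g|_{\mathcal A}^2\le C|g|_I^2+o_p(1)\|g\|_\mu^2 . \tag{P.2}$$
Adding $\mu\|v\|^2$ to both sides and absorbing the $o_p(1)$ term yields
$$\|g\|_\mu^2+|g|_{\mathcal A}^2\le C\big(|g|_I^2+\mu\|v\|^2\big). \tag{P.3}$$

*Eigenvalues.* Take $v\in\operatorname{Span}(\phi_1,\dots,\phi_k)$ and $g=\langle v,\cdot-c\rangle$. Then $\mathbb E_{new}\,g(X_{new})^2\ge\lambda_k\|v\|^2$, so $\|g\|_\mu^2\le C\,\mathbb E_{new}\,g(X_{new})^2$. By (P.2), $\mu\|v\|^2\le C|g|_I^2=C\langle Sv,v\rangle$.

Let $\Pi$ be the projection on the orthogonal complement of this span. For $v$ in its range, $\langle Sv,v\rangle\le\|v\|^2\operatorname{av}_I\|\Pi X_i^\star\|^2$. The min–max principle now gives
$$s_k\ge\mu/C,\qquad s_{k+1}\le\operatorname{av}_I\|\Pi X_i^\star\|^2=\mathcal O_p\Big(\sum_{j>k}\lambda_j+r_n^2\Big)=\mathcal O_p(r_n^2), \tag{P.4}$$
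where we used (R.2) and the second claim of Proposition 3.1.

*Slope.* Now put $v=\widehat\theta-\theta$, $w_i=\delta_i\varepsilon_i+e_i$ and $z_{ij}=\langle X_i^\star-c,\psi_j\rangle/\sqrt{s_j}$. The vectors $(z_{ij})_{i\in I}$, $j\le k$, are orthonormal for $\operatorname{av}_I$ and independent of the errors. Substituting $y_i=f(c)+\langle\theta,X_i^\star-c\rangle+w_i$ in (2.2) gives, for $j\le k$,
$$\sqrt{s_j}\,\langle v,\psi_j\rangle=\operatorname{av}_I(z_{ij}\delta_i\varepsilon_i)+\operatorname{av}_I(z_{ij}e_i)+\frac{f(c)\langle m,\psi_j\rangle}{\sqrt{s_j}} .$$
We sum the squares of each of the three terms over $j\le k$.

- The first sum has expectation at most $\sigma^2k/|I|$, given $\mathcal X$ and the $\delta_i$.
- The second is at most $\operatorname{av}_Ie_i^2$, by Bessel's inequality.
- The third is at most $f(c)^2\|m\|^2/s_k=\mathcal O_p(\mu)$.

The component of $v$ orthogonal to $\psi_1,\dots,\psi_k$ is that of $-\theta$. By (P.4),
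$$\langle Sv,v\rangle+\mu\|v\|^2\le\Big(1+\frac\mu{s_k}\Big)\sum_{j\le k}s_j\langle v,\psi_j\rangle^2+(s_{k+1}+\mu)\|\theta\|^2=\mathcal O_p(D). \tag{P.5}$$

*Conclusion.* The function $g=\widehat f-f$ is
$$g(x)=\langle\theta,m\rangle+\operatorname{av}_Iw_i+\langle v,x-c\rangle ,$$
and $(\operatorname{av}_Iw_i)^2\le\mathcal O_p(1/|I|)+2\operatorname{av}_Ie_i^2$. By (P.1) and (P.5), $|g|_I^2+\mu\|v\|^2=\mathcal O_p(D)$. The lemma follows from (P.3). ∎

### Proof of Theorems 2.2 and 3.2

Apply the lemma on $\mathcal R$ with $e_i=\langle\theta,X_i-X_i^\star\rangle$. By (R.2) and Proposition 3.1, $\operatorname{av}_{\mathcal R}e_i^2=\mathcal O_p(r_n^2)$. Hence $|\widetilde f-f|_{\mathcal A}^2=\mathcal O_p(r_n^2+k/N)$.

Apply it again on $\mathcal A$, to the responses $Y_i^\star$, with
$$e_i=\delta_i\langle\theta,X_i-X_i^\star\rangle+(1-\delta_i)(\widetilde f-f)(X_i^\star).$$
By (R.2) and the first application, $\operatorname{av}_{\mathcal A}e_i^2=\mathcal O_p(r_n^2+k/N)$. Hence $\|\widehat f^\star-f\|_\mu^2=\mathcal O_p(r_n^2+k/N)$.

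Under (R.3), Proposition 2.1(ii) transfers this bound to $X^\star_{new}$. Without (R.3), since $k/N=o_p(r_n^2)$, it gives $\mathcal O_p(kr_n^2)$. This is $\mathcal O_p(r_n)$ when $\alpha\ge3$, because $kr_n\asymp k^{(3-\alpha)/2}$. Theorem 3.2 is proved.

Theorem 2.2 is the case $\delta_i\equiv1$. Then $\mathcal R=\mathcal A$ and Proposition 3.1 is trivial, so the fourth moment condition in (M) is not needed. ∎
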